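# Exactly Unbiased Estimation of the Wasserstein Distance between Centered Gaussian Distributions: Sharp Threshold and Minimal Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines when functionals of two Gaussian covariance matrices $C_1,C_2\in\mathbb R^{p\times p}$ can be estimated without bias from samples of sizes $n_1,n_2$, and with what variance. Let $n=\min(n_1,n_2)$. For $n<p$, the functional $\frac1p\sum_jf(\lambda_j(C_1C_2))$ has an unbiased estimator only if $f$ is a polynomial of degree at most $n$. For $n>p$, it has one whenever $f$ is holomorphic off the negative axis and of moderate growth. The squared Wasserstein distance has one if and only if $n\ge p$, and we give it explicitly.

For all $n>p$ and all $C_1,C_2$, the variance of this estimator exceeds the Cramér–Rao bound by $n^{-2}\sum_jj\lambda_j(C_1C_2)$, up to absolute constants. No estimator, biased or not, does locally better by more than a constant factor. An unbiased estimator of the optimal transport map follows as an application.

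## I. Introduction

The Wasserstein distance between Gaussian distributions is a standard way of comparing two data sets, best known as the Fréchet inception distance [2]. Its plug-in estimate is badly biased when the dimension $p$ is comparable to the sample sizes $n_1,n_2$.

Building on [3], [4], Tiomoko and Couillet [1] removed this bias asymptotically, for the Wasserstein distance and for other analytic functionals of the eigenvalues of $C_1C_2$. Their proof needs $p/n_a\to c_a<1$ and well-conditioned covariances. They asked why $p<n_1,n_2$ should matter for a distance that involves no matrix inverse, and whether ill-conditioning is a real obstacle. Other bias reduction methods, for this distance or for functionals of one covariance matrix, are studied in [5]–[8].

Less is known about removing the bias entirely. No estimator of the Fréchet inception distance is unbiased for all distributions [9]. For Gaussian data, an unbiased estimator with finite variance was recently constructed in [10] for $n_1,n_2\ge2p+1$. It splits $\operatorname{tr}(C_1C_2)^{1/2}$ into pieces that sampling rescales by known factors.

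Our contribution is an exact finite-sample theory for Gaussian data, which addresses both questions of [1]. The restriction on $p$ marks an abrupt change in what can be estimated without bias: only polynomials below the threshold, and holomorphic functions of moderate growth above it (Theorem 2). For the Wasserstein distance the threshold is exactly $n_1,n_2\ge p$ (Theorem 3). As soon as $n_1,n_2>p$, the unbiased estimator is locally minimax up to an absolute constant, whatever the condition numbers (Theorem 4).

The starting point, Theorem 1, combines two classical theories: the Hilbert space description of unbiased estimation by Barankin and Parzen [11], [12], and the function spaces of Faraut and Korányi [13], [14]. It turns a variance under the Wishart law into an integral over random unitary matrices. The new work lies in the theorems that follow it.

Section II gives the model and the classical facts we use. Section III contains the main results, and Section IV applies them to singular covariances and to the transport map.

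## II. Model and Main Objective

For $a\in\{1,2\}$, let $X_a=[x^{(a)}_1,\dots,x^{(a)}_{n_a}]$ have $\mathcal N(0,C_a)$ columns, all independent, with $C_a\succ0$. Put
$$W_a=X_aX_a^{\sf T},\qquad \hat C_a=W_a/n_a,\qquad C=(C_1,C_2),\qquad n=\min(n_1,n_2)\ge1 .$$
Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $C_1C_2$, let $\sigma_j=\sqrt{\lambda_j}$, and let $A=\operatorname{diag}(\sigma_j)$. We want to estimate
$$D(C_1,C_2;f)=\frac1p\sum_{j=1}^pf(\lambda_j),\qquad D_W=\operatorname{tr}(C_1+C_2)-2\Phi,\qquad \Phi=\sum_{j=1}^p\sigma_j .$$
Here $D_W$ is the squared Wasserstein distance. The optimal transport map is $T=C_1^{-1/2}(C_1^{1/2}C_2C_1^{1/2})^{1/2}C_1^{-1/2}$.

An estimator of $F(C)$ is *unbiased* if it is integrable with mean $F(C)$ for every $C$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\lesssim_p$ hides constants depending only on $p$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

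**Local coordinates.** By a singular value decomposition of $C_1^{1/2}C_2^{1/2}$, choose real matrices $R_a$ with $R_aR_a^{\sf T}=C_a$ and $R_1^{\sf T}R_2=A$. Let $\mathbb D$ be the set of complex symmetric $p\times p$ matrices of norm less than 1. For $Z=(Z_1,Z_2)\in\mathbb D^2$, put
$$B_a=R_a(I+Z_a)R_a^{\sf T},\qquad\text{and, for real }Z,\qquad F^C(Z)=F(B_1,B_2).$$
Both $B_a$ and $B_a^{-1}$ have positive definite Hermitian part. In matrix products, $Z$ stands for $\operatorname{diag}(Z_1,Z_2)$.

**Classical facts.** For a partition $\kappa$ with at most $p$ parts, let
$$(\alpha)_\kappa=\prod_i\prod_{j=1}^{\kappa_i}\Big(\alpha+j-1-\frac{i-1}2\Big).$$
For an integer $k$, $(\alpha)_k$ is the rising factorial. Let $Y_\kappa$ be the zonal polynomial, normalized by $\sum_{|\kappa|=k}Y_\kappa(M)=(\operatorname{tr}M)^k$. It is a symmetric polynomial in the eigenvalues of $M$ with nonnegative coefficients. It is unchanged when zero eigenvalues are appended, and it vanishes if $\kappa$ has more parts than $M$ has nonzero eigenvalues.

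The ensemble $\mathrm{COE}(p)$ is the law of $VV^{\sf T}$, with $V$ Haar distributed on $U(p)$. We use four known facts: (F1)–(F3) from [13] and [14, Ch. XI–XII], and (F4) from [15, §7.2].

- **(F1)** Give the polynomials on complex symmetric matrices the Fischer norm $|\cdot|$, whose reproducing kernel is $e^{\operatorname{tr}M\overline{M'}}$. They split orthogonally into spaces $\mathcal P_\kappa$ of homogeneous polynomials of degree $|\kappa|$. Under $M\mapsto V^{\sf T}MV$, the space $\mathcal P_\kappa$ is the irreducible representation of $U(p)$ with highest weight $2\kappa$. Its reproducing kernel is $K_\kappa(M,M')=Y_\kappa(M\overline{M'})/|\kappa|!$.
- **(F2)** $\det(I-M\overline{M'})^{-\alpha}=\sum_\kappa(\alpha)_\kappa K_\kappa(M,M')$, locally uniformly for $\alpha\in\mathbb C$ and $M,M'\in\mathbb D$.
- **(F3)** If $U\sim\mathrm{COE}(p)$ and $g=\sum g_\kappa$ is a polynomial with $g_\kappa\in\mathcal P_\kappa$, then $\mathbb E|g(U)|^2=\sum|g_\kappa|^2/(\frac{p+1}2)_\kappa$.
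- **(F4)** If $n_a\ge p$ and $M$ is symmetric, then $\mathbb EY_\kappa(MW_a)=2^{|\kappa|}(\frac{n_a}2)_\kappa Y_\kappa(MC_a)$.

For $n\ge p$, all the numbers $(\frac{n_a}2)_\kappa$ are positive. Let $\mathcal H_{n_1,n_2}$ be the space of holomorphic functions $g=\sum g_{\kappa\mu}$ on $\mathbb D^2$, with $g_{\kappa\mu}\in\mathcal P_\kappa\otimes\mathcal P_\mu$, such that
$$\|g\|^2_{n_1,n_2}=\sum_{\kappa,\mu}\frac{|g_{\kappa\mu}|^2}{(\frac{n_1}2)_\kappa(\frac{n_2}2)_\mu}<\infty. \tag{1}$$
This norm decreases in $n_1$ and $n_2$. By (F2), the reproducing kernel of the space is $\prod_a\det(I-Z_a\overline{Z_a'})^{-n_a/2}$.

## III. Main results

We first describe all estimable functionals and their minimal variance.

**Theorem 1.** *Let $n\ge p$. A real functional $F$ has an unbiased estimator with finite variance at every $C$ if and only if every $F^C$ extends to an element of $\mathcal H_{n_1,n_2}$. There is then an almost everywhere unique unbiased estimator $\hat F$ depending only on $(W_1,W_2)$. It has minimal variance among unbiased estimators, and*
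$$\operatorname{Var}_C\hat F=\|F^C-F(C)\|^2_{n_1,n_2}.$$
*If $n>p$, let $Z_1,Z_2$ be independent, with $Z_a$ the upper left $p\times p$ corner of a $\mathrm{COE}(n_a-1)$ matrix. Then every holomorphic $g$ on $\mathbb D^2$ satisfies*
$$\|g\|^2_{n_1,n_2}=\sup_{0<r<1}\mathbb E|g(rZ_1,rZ_2)|^2. \tag{2}$$

*Proof.* Fix $C$. For real $Z\in\mathbb D^2$, let $\Lambda_Z$ be the likelihood ratio of $(B_1,B_2)$ to $C$. It is a function of $(W_1,W_2)$, and a Gaussian integral gives
$$\mathbb E_C[\Lambda_Z\Lambda_{Z'}]=\prod_a\det(I-Z_aZ_a')^{-n_a/2}. \tag{3}$$
This is the kernel of $\mathcal H_{n_1,n_2}$. A holomorphic function vanishing at all real points is zero, so the kernels at real points span a dense subspace. Hence $h\mapsto(Z\mapsto\mathbb E_C[h\Lambda_Z])$ is an isometry from the closed span of the $\Lambda_Z$ in $L^2$ onto $\mathcal H_{n_1,n_2}$.

If $h$ is unbiased and square integrable, its projection on this span is mapped to $F^C$. This proves necessity and the lower bound on the variance.

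Conversely, let $h_C$ be the preimage of $F^C$. It is a function of $(W_1,W_2)$ with the stated variance at $C$, and it is unbiased on $\{C':0\prec C_a'\prec2C_a,\ a=1,2\}$. Any two of these open sets intersect. By uniqueness of Laplace transforms, two functions of $(W_1,W_2)$ with the same finite mean on an open set agree almost everywhere. So all the $h_C$ are the same real estimator $\hat F$, and it is unique.

For (2), let $N\ge p$. In dimension $N$, the polynomial $K_\kappa(M,\operatorname{diag}(M',0))$ equals the $p$-dimensional kernel evaluated at the corner of $M$ and at $M'$. Composition with the corner map therefore embeds $\mathcal P_\kappa$ isometrically in its $N$-dimensional counterpart. Apply (F3) with $N=n_a-1$ in each variable, sum over the homogeneous parts of $g(r\,\cdot)$, and let $r\uparrow1$. ∎

For the functionals of [1], this leads to a dichotomy.

**Theorem 2.** *Let $f:(0,\infty)\to\mathbb R$ and $\Omega=\mathbb C\setminus(-\infty,0]$.*

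1. *If $D(C_1,C_2;f)$ has an unbiased estimator for some $n_1,n_2$, then $f$ extends holomorphically to $\Omega$.*
2. *Let $n>p$, let $f$ be holomorphic on $\Omega$, and let $0\le\gamma<\frac12$. If $|t|^\gamma f(t)$ is bounded on bounded subsets of $\Omega$, then $D(C_1,C_2;f)$ has an unbiased estimator with finite variance. So does $D(C_1^{-1},C_2;f)$, provided $f(t)/(|t|^\gamma+|t|^{-\gamma})$ is bounded on $\Omega$.*
3. *Let $n<p$. Then $D(C_1,C_2;f)$ has an unbiased estimator if and only if $f$ is a polynomial of degree at most $n$.*

Part 2 needs no homogeneity of $f$. It covers, for instance, the squared Fisher distance $D(C_1^{-1},C_2;\log^2)$ studied in [4].

*Proof.* 1. At $C_1=C_2=tI$, the mean of the estimator is a power of $t$ times a Laplace transform in $1/t$ that converges for all $t>0$. It is thus holomorphic for $\operatorname{Re}t>0$, and it equals $f(t^2)$.

2. If $B_1^{\pm1}B_2v=-tv$ with $t\ge0$, then $(B_2+tB_1^{\mp1})v=0$, which forces $v=0$. So $\operatorname{tr}f(B_1^{\pm1}B_2)$ is holomorphic on $\mathbb D^2$. Its modulus is at most a constant, depending on $C$ and $f$, times $\prod_a\|(I+Z_a)^{-1}\|^\gamma$.

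For a contraction $M$ and a unit vector $v$, the function $\psi(\zeta)=v^*(I+\zeta M)^{-1}v$ has positive real part on the unit disk, and $\psi(0)=1$. Since $|\psi|^{2\gamma}\le\operatorname{Re}(\psi^{2\gamma})/\cos\pi\gamma$, the circular means of $|\psi|^{2\gamma}$ are at most $1/\cos\pi\gamma$. The law of $Z_a$ in (2) is invariant under multiplication by a phase. By polarization, $\sup_{r<1}\mathbb E\|(I+rZ_a)^{-1}\|^{2\gamma}<\infty$, and Theorem 1 applies.

3. For $k\le n$, the statistic $\operatorname{tr}\prod_{i=1}^k\big(x_i^{(1)}x_i^{(1)\sf T}x_i^{(2)}x_i^{(2)\sf T}\big)$ is unbiased for $\operatorname{tr}(C_1C_2)^k$, as in [17].

For the converse, let $M$ be a symmetric $m\times m$ variable and let $\partial_M$ be the matrix with entries $\frac{1+\delta_{ij}}2\,\partial/\partial M_{ij}$. The characteristic function of $n$ samples from $\mathcal N(0,M)$ is $\exp(-\frac12\operatorname{tr}M\Xi\Xi^{\sf T})$, with $\Xi\in\mathbb R^{m\times n}$. The operator $\det\partial_M$ multiplies it by $\det(-\frac12\Xi\Xi^{\sf T})$, which vanishes if $n<m$. It therefore annihilates the density too. In an exponential family we may differentiate under the integral, so
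$$\det(\partial_M)\,\mathbb E_Mh=0\qquad(n<m) \tag{4}$$
on any open set where $h$ is integrable.

On the other hand, the Cayley identity for symmetric matrices [16] reads $\det(\partial_M)(\det M)^\alpha=\prod_{i=0}^{m-1}(\alpha+\frac i2)\,(\det M)^{\alpha-1}$. Its derivative at $\alpha=0$ is
$$\det(\partial_M)\log\det M=\frac{(m-1)!}{2^{m-1}\det M}. \tag{5}$$

Say $n=n_1$. Take $m=n+1$, $C_1=\operatorname{diag}(M,I_{p-m})$ and $C_2=I$, and integrate out the data whose law does not depend on $M$. Then (4) gives $\det(\partial_M)\operatorname{tr}f(M)=0$. By part 1, $f$ is analytic. Taylor's formula shows that at $M=tI$ the left side is $f^{(m)}(t)$ times a constant depending only on $m$. By (5), which is the case $f=\log$, this constant is nonzero. Hence $f^{(n+1)}\equiv0$. ∎

For the Wasserstein distance we can also settle the critical case $n=p$ and write down the estimator. Let $c_\kappa=\frac{d}{d\alpha}(\alpha)_\kappa\big|_{\alpha=0}$ and, for $s>0$,
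$$\hat G_s=-\sum_{\kappa\ne\emptyset}\frac{c_\kappa}{(\frac{n_1}2)_\kappa(\frac{n_2}2)_\kappa\,|\kappa|!}\,Y_\kappa\Big(-\frac{W_1W_2}{4s^2}\Big). \tag{6}$$
This is minus the derivative at $\alpha=0$ of the entire matrix hypergeometric function ${}_1F_2(\alpha;\frac{n_1}2,\frac{n_2}2;-W_1W_2/4s^2)$. It depends on the data only through the eigenvalues of $\hat C_1\hat C_2$.

If $\kappa_3\ge2$, then $(\alpha)_\kappa$ has a multiple zero at $0$ and $c_\kappa=0$. Only partitions with $\kappa_3\le1$ contribute to (6). We call them *thin*.

**Theorem 3.** *$D_W$ has an unbiased estimator if and only if $n\ge p$. In that case*
$$\hat D_W=\operatorname{tr}(\hat C_1+\hat C_2)-\frac2\pi\int_0^\infty\hat G_s\,ds$$
*is unbiased, with finite and minimal variance. The integral converges absolutely almost surely.*

*If $n_1<p$, no estimator is unbiased on any nonempty open set of matrices $C_1$, even when $C_2$ is known.*

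*Proof.* Since $\int_0^\infty\log(1+\sigma^2/s^2)\,ds=\pi\sigma$,
$$\Phi=\frac1\pi\int_0^\infty G_s\,ds,\qquad G_s=\log\det(I+C_1C_2/s^2). \tag{7}$$

*Necessity.* Let $n_1<p$, so that $p\ge2$. As a function of $C_1$, $G_s$ is $\log\det(C_1+s^2C_2^{-1})$ plus a constant. By (5),
$$\det(\partial_{C_1})D_W=-\frac{(p-1)!}{2^{p-2}\pi}\int_0^\infty\frac{ds}{\det(C_1+s^2C_2^{-1})}<0$$
at every point, which contradicts (4). The case $n_2<p$ is symmetric.

For sufficiency, we bound $\|G_s^C\|_{p,p}$ by an integrable function of $s$.

*Step 1: local form of $G_s$.* The matrix $B_1B_2$ is similar to $(I+Z_1)A(I+Z_2)A$. A Schur complement gives
$$\det(s^2I+B_1B_2)=(\det A)^2\det\begin{pmatrix}I+Z_1&\mathrm isA^{-1}\\ \mathrm isA^{-1}&I+Z_2\end{pmatrix}.$$
Consequently $G_s^C=G_s(C)+L$, where
$$L(Z)=\operatorname{tr}\log(I+Q_sZ),\qquad Q_s=\begin{pmatrix}I&\mathrm isA^{-1}\\ \mathrm isA^{-1}&I\end{pmatrix}^{-1}. \tag{8}$$
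Put $q_j(s)=\sigma_j/\sqrt{\sigma_j^2+s^2}$ and $\Delta_s=\operatorname{diag}(q_j(s))$. The matrix $Q_s$ is symmetric and normal, with modulus $\operatorname{diag}(\Delta_s,\Delta_s)$. Its blocks are $Q_{11}=Q_{22}=\Delta_s^2$ and $Q_{12}=Q_{21}=-\mathrm isA^{-1}\Delta_s^2$. In particular $r=\|Q_s\|=q_1(s)<1$, so $L$ is holomorphic near the closure of $\mathbb D^2$.

Fix $Z_2$ with $\|Z_2\|\le1$. Another Schur complement gives
$$L=\operatorname{tr}\log(I+Q_{22}Z_2)+\operatorname{tr}\log(I+\tilde QZ_1),\qquad \tilde Q=Q_{11}-Q_{12}Z_2(I+Q_{22}Z_2)^{-1}Q_{21},$$
and $\tilde Q$ is symmetric. For a vector $x$, let $y=(I+Q_{22}Z_2)^{-1}Q_{21}x$. Then $Q_s$ maps $(x,-Z_2y)$ to $(\tilde Qx,y)$, so
$$\|\tilde Qx\|^2+\|y\|^2\le r^2(\|x\|^2+\|y\|^2).$$
Thus $\tilde r=\sup_{Z_2}\|\tilde Q\|\le r$. For $s\ge\sigma_1$ we have $r^2\le\frac12$, and the formula for $\tilde Q$ also gives $\tilde r\le3r^2$.

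Differentiate (F2) at $\alpha=0$. The part of $L$ of degree $k\ge1$ in $Z_1$ is
$$L_k=-\sum_{|\kappa|=k}c_\kappa K_\kappa\big(Z_1,-\overline{\tilde Q}\big). \tag{9}$$
The same holds with the variables exchanged. Hence $L_{\kappa\mu}=0$ unless $\kappa$ and $\mu$ are both thin.

*Step 2: estimates for thin partitions.* Let $\kappa\neq\emptyset$ be thin, and put $x=\kappa_1$, $y=1+\kappa_2$. The rows below the second contribute factors bounded above and below in terms of $p$. Stirling's formula for the first two rows gives
$$\frac{|c_\kappa|}{(\frac p2)_\kappa}\lesssim_p(xy)^{-p/2},\qquad \frac{|c_\kappa|}{(\frac{p+1}2)_\kappa}\lesssim_p(xy)^{-(p+1)/2},\qquad \frac{(\frac{p+1}2)_\kappa}{(\frac p2)_\kappa}\lesssim_p\sqrt{xy}\lesssim|\kappa|. \tag{10}$$
Summing (F3) over an orthonormal basis of $\mathcal P_\kappa$ gives $K_\kappa(I,I)=\dim\mathcal P_\kappa/(\frac{p+1}2)_\kappa$. Weyl's dimension formula gives $\dim\mathcal P_\kappa\lesssim_px^{p-1}y^{p-2}$. A thin partition of $k$ is determined by $y$ and its number of parts, and it has $x\ge k/p$. Therefore
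$$\sum_{|\kappa|=k}\frac{c_\kappa^2K_\kappa(I,I)}{(\frac p2)_\kappa}\lesssim_p\sum_{|\kappa|=k,\ \kappa\text{ thin}}x^{-3/2}y^{-5/2}\lesssim_pk^{-3/2}. \tag{11}$$

*Step 3: the norm of $L$.* We have $K_\kappa(M,M)\le\|M\|^{2|\kappa|}K_\kappa(I,I)$. Compute the norm of (9) in the variable $Z_1$ using (11), then average over $Z_2\sim\mathrm{COE}(p)$ using (F3). This gives
$$\|L_k\|_{p,p+1}^2\lesssim_p\tilde r^{2k}k^{-3/2}.$$
On the components of $L_k$ with $|\mu|\le k$, passing to $\|\cdot\|^2_{p,p}$ costs a factor $\lesssim_pk$, by the last bound in (10). The components of $L$ with $|\mu|>|\kappa|$ are handled by exchanging the variables. So
$$\|L\|_{p,p}^2\lesssim_p\sum_{k\ge1}\tilde r^{2k}k^{-1/2}\lesssim\begin{cases}\sigma_1/s,&s\le\sigma_1,\\(\sigma_1/s)^4,&s\ge\sigma_1.\end{cases}$$
It follows that $\int_0^\infty\|G_s^C\|_{n_1,n_2}\,ds<\infty$ whenever $n\ge p$.

*Step 4: identification.* Theorem 1 provides an unbiased estimator of $G_s$ with $L^2$ norm $\|G_s^C\|_{n_1,n_2}$. We check that it is (6). Comparing factors gives $|c_\kappa|\le(p)_\kappa$. By (F4) and (F2), if $\lambda_1<s^2$, the expected absolute values of the terms of (6) sum to at most $\det(I-C_1C_2/s^2)^{-p}$. On this open set we may take expectations term by term, and we get $\mathbb E\hat G_s=G_s$. By uniqueness of Laplace transforms, $\hat G_s$ is the estimator of Theorem 1.

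By Step 3 and Minkowski's inequality, $\int|\hat G_s|\,ds$ is square integrable for every $C$. Fubini's theorem and (7) show that $\hat D_W$ is unbiased. Minimality follows from Theorem 1. ∎

An unbiased estimator may have a uselessly large variance, especially next to its existence threshold. This does not happen here. Define
$$v_1=\frac2{n_1}\operatorname{tr}\big[((I-T)C_1)^2\big]+\frac2{n_2}\operatorname{tr}\big[((I-T^{-1})C_2)^2\big],\qquad v_2=\frac1{n^2}\sum_{j=1}^pj\lambda_j .$$
The term $v_1$ is the Cramér–Rao bound.

**Theorem 4.** *For all $n>p\ge1$ and all $C_1,C_2\succ0$,*
$$\operatorname{Var}_C\hat D_W-v_1\asymp v_2 .$$
*Moreover, every estimator $h$, biased or not, satisfies*
$$\sup_{C':\ \frac12C_a\preceq C_a'\preceq\frac32C_a}\mathbb E_{C'}\big(h-D_W(C')\big)^2\gtrsim v_1+v_2 .$$

No condition number appears, and the constants do not deteriorate as $p/n\to1$. If $\|C_a\|\le1$, then $v_1\le4D_W/n$ and $v_2\le p^2/n^2$. In that case $\hat D_W/p$ has standard deviation $O(1/\sqrt{np})$, even at $n=p+1$.

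The proof uses the following lemma. From now on, $U=(U_1,U_2)$ is a pair of independent $\mathrm{COE}(p)$ matrices.

**Lemma 1.** *Let $n>p$, and let $g(Z_1,Z_2)$ be a homogeneous polynomial of total degree $k\ge1$. Let $\delta(k)$ be the distance from $k$ to $p\mathbb Z$. Then*
$$\|g\|^2_{n_1,n_2}\le\rho_k\,\mathbb E|g(U)|^2,\qquad\rho_k=\frac{(\frac{p+1}2)_k}{(\frac n2)_k}, \tag{12}$$
$$\mathbb E|g(U)|^2\le\frac{4\,\mathbb E\|\nabla g(U)\|_F^2}{k^2/p+p\,\delta(k)}, \tag{13}$$
*where $\nabla g$ is the block diagonal symmetric matrix with $dg=\operatorname{tr}(\nabla g\,dZ)$. Also, for real diagonal $\Delta$ with $\|\Delta\|\le1$,*
$$\mathbb E\|\Delta U_1\Delta\|^2\lesssim\|\Delta\|_F^2/p. \tag{14}$$

*Proof.* On $\mathcal P_\kappa\otimes\mathcal P_\mu$, the ratio of (1) to $\mathbb E|g(U)|^2$ is a product of $k$ factors. Each is at most $(\frac{p+1}2+t)/(\frac n2+t)$, where $t=j-1-\frac{i-1}2$, and this quotient is nondecreasing in $t$. If the factors are listed row by row, the $l$-th has $t\le l-1$. This gives (12).

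For $g\in\mathcal P_\kappa$, the function $\varphi(V)=g(VV^{\sf T})$ is, by (F1), an eigenfunction of the Laplacian of $U(p)$ for the Frobenius metric. The eigenvalue is minus the Casimir value
$$\sum_j2\kappa_j(2\kappa_j+p+1-2j)=4e_\kappa,\qquad e_\kappa=\sum_j\kappa_j^2+\frac12\sum_{i<j}(\kappa_i-\kappa_j).$$
The derivative of $\varphi$ along $Ve^{tH}$ is $2\operatorname{tr}(V^{\sf T}\nabla g\,VH)$, so its squared gradient norm is $4\|\nabla g\|_F^2$. In two variables, integration by parts therefore gives
$$\mathbb E\|\nabla g(U)\|_F^2=\sum_{\kappa,\mu}(e_\kappa+e_\mu)\,\mathbb E|g_{\kappa\mu}(U)|^2 .$$
Now $\sum_{i<j}(\kappa_i-\kappa_j)$ is the sum of $c(p-c)\ge p\,\delta(c)/2$ over the column lengths $c$ of $\kappa$. Since $\delta$ is subadditive, $e_\kappa+e_\mu\ge k^2/(2p)+p\,\delta(k)/4$. This gives (13).

Finally, let $G=\Gamma+\Gamma^{\sf T}$, where $\Gamma$ has independent standard complex Gaussian entries. By unitary invariance and Takagi's factorization, $G$ has the law of $V\Sigma V^{\sf T}$. Here $V$ is Haar and independent of the diagonal matrix $\Sigma$ of singular values, taken in random order. We have $\mathbb E\Sigma=\beta I$, where
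$$p\beta\ge(\mathbb E\|G\|_F)^2/\mathbb E\|G\|\gtrsim p^{3/2}.$$
Jensen's inequality gives $\beta^2\mathbb E\|\Delta U_1\Delta\|^2\le\mathbb E\|\Delta G\Delta\|^2$. The right side is $\lesssim\|\Delta\|^2\|\Delta\|_F^2$, by Chevet's inequality and Gaussian concentration [19, Ch. 3]. ∎

*Proof of Theorem 4.* Put $S=\sum_jj\sigma_j^2$ and $\theta_{ij}=\sigma_i\sigma_j/(\sigma_i+\sigma_j)$. Since $\theta_{ij}\asymp\min(\sigma_i,\sigma_j)$, we have $\|\theta\|_F^2\asymp S$.

*Step 1: the first two degrees.* By (7) and (8), $\Phi^C=\Phi+\sum_{k\ge1}\Phi_k$, where
$$\Phi_k(Z)=\frac{(-1)^{k+1}}{\pi k}\int_0^\infty\operatorname{tr}(Q_sZ)^k\,ds .$$
The exchange of sum and integral is justified by $|\operatorname{tr}(Q_sZ)^k|\le2\|Z\|^k\sum_jq_j^2$. Direct integration gives
$$\Phi_1=\tfrac12\operatorname{tr}A(Z_1+Z_2),\qquad\Phi_2=-\tfrac14\sum_{i,j}\theta_{ij}(Z_1-Z_2)_{ij}^2 .$$
The linear part of $D_W^C$ is $\sum_a\operatorname{tr}M_aZ_a$, with $M_1=R_1^{\sf T}(I-T)R_1$ and $M_2=R_2^{\sf T}(I-T^{-1})R_2$. Its squared norm is $\sum_a2\|M_a\|_F^2/n_a=v_1$. By Theorem 1,
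$$\operatorname{Var}_C\hat D_W=v_1+4\sum_{k\ge2}\|\Phi_k\|^2_{n_1,n_2}.$$
In degree 2, all denominators in (1) are at least $n^2/8$, and those involving only the smaller sample are at most $n^2$. Hence $\|\Phi_2\|^2_{n_1,n_2}\asymp v_2$. For $k\ge3$ we have $\rho_k\le\rho_2\le8p^2/n^2$. By (12), it remains to prove
$$\sum_{k\ge3}\mathbb E|\Phi_k(U)|^2\lesssim S/p^2. \tag{15}$$

*Step 2: gradients.* Let $k\ge3$. The derivative of $\Phi_k$ at $U$ in the direction $H$ is
$$\pm\frac1\pi\int_0^\infty\operatorname{tr}\big[H(Q_sUQ_s)(UQ_s)^{k-2}\big]\,ds .$$
We use the inequality $|\operatorname{tr}\prod_lN_l|\le\sum_i\prod_l\mathsf s_i(N_l)$ for decreasing singular values $\mathsf s_i$ [18, §3.3]. It bounds the integrand by $\|Q_sUQ_s\|\sum_i\mathsf s_i(H)\,\mathsf s_i(Q_s)^{k-2}$. The order of the $q_i(s)$ does not depend on $s$. Integrating, and applying Cauchy–Schwarz first in $i$ and then in $s$, we get
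$$\|\nabla\Phi_k(U)\|_F^2\le\sum_{i=1}^p\Big(\int q_i^{k-2}\|Q_sUQ_s\|\,ds\Big)^2\le\sum_{i=1}^p\int q_i^{k-2}s^{-1/4}ds\int q_i\,s^{1/4}\|Q_sUQ_s\|^2ds .$$

Since $q_i^{k-2}\le(1+(k-2)s^2/\sigma_i^2)^{-1/2}$, the first integral is $\lesssim\sigma_i^{3/4}k^{-3/8}$. Normality of $Q_s$ gives $\|Q_sUQ_s\|=\max_a\|\Delta_sU_a\Delta_s\|$. So (14) yields $\mathbb E\|Q_sUQ_s\|^2\lesssim p^{-1}\sum_jq_j^2$. Finally, $q_i\le\min(1,\sigma_i/s)$ gives
$$\int q_iq_j^2s^{1/4}ds\lesssim\min\big(\sigma_j^{5/4},\ \sigma_i\sigma_j^{1/4}\big).$$
Together these show that $\mathbb E\|\nabla\Phi_k(U)\|_F^2\lesssim k^{-3/8}p^{-1}\sum_{i\le j}\sigma_i^{3/4}\sigma_j^{5/4}$.

By the weighted arithmetic–geometric mean inequality,
$$\sigma_i^{3/4}\sigma_j^{5/4}\le\sigma_i^2(i/j)^{5/4}+\sigma_j^2(j/i)^{3/4}.$$
The sum of the right side over $i\le j$ is at most $9S$. Thus
$$\mathbb E\|\nabla\Phi_k(U)\|_F^2\lesssim k^{-3/8}S/p. \tag{16}$$

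*Step 3: summation.* By (13) and (16), the bound (15) follows from
$$\sum_{k\ge1}\frac{k^{-3/8}}{k^2/p+p\,\delta(k)}\lesssim\frac1p .$$
For $k\le p/2$ we have $\delta(k)=k$, and these terms sum to at most $p^{-1}\sum k^{-11/8}$. Otherwise write $k=mp+j$, with $m\ge1$ and $|j|=\delta(k)\le p/2$. The denominator is $\gtrsim p(m^2+|j|)\gtrsim p\,m^{2/3}(1+|j|)^{2/3}$. These terms therefore sum to $\lesssim p^{-1-3/8+1/3}\sum_mm^{-25/24}\lesssim1/p$. This proves the first assertion.

*Step 4: arbitrary estimators.* Let $\varepsilon^2$ be the supremum in the statement. Let $Z$ be real and random with finite support and $\|Z\|\le\frac12$, and put $\bar\Lambda=\mathbb E_Z\Lambda_Z$. Cauchy–Schwarz applied to $\mathbb E_C[(h-D_W(C))\bar\Lambda]$ gives
$$\mathbb E_ZD_W^C(Z)-D_W(C)\le\varepsilon\big(1+\|\bar\Lambda\|_{L^2}\big). \tag{17}$$

Suppose only the component $Z_a$ is nonzero. Then (8) equals $\log\det(I+\Delta_sZ_a\Delta_s)$. Since $\log(1+x)\le x-x^2/3$ for $|x|\le\frac12$,
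$$D_W^C(Z)-D_W(C)\ge\operatorname{tr}M_aZ_a+\tfrac13\sum_{i,j}\theta_{ij}(Z_a)_{ij}^2. \tag{18}$$
With $Z'$ an independent copy of $Z$, formula (3) gives
$$\|\bar\Lambda\|_{L^2}^2\le\mathbb E\exp\Big(\frac{n_a}2\big(\operatorname{tr}Z_aZ_a'+\|Z_aZ_a'\|_F^2\big)\Big). \tag{19}$$

First, if $M_a\neq0$, take $Z_a=M_a/(2\sqrt{n_a}\|M_a\|_F)$. Then (19) is at most $e^{1/4}$. Applying (17) and (18) for $a=1,2$ gives $\varepsilon^2\gtrsim v_1$.

Next choose $a$ with $n_a=n$. Let $Z_a$ be symmetric with entries $\pm b_{ij}$ and independent uniform signs for $i\le j$, where $b_{ij}^2=\eta\theta_{ij}/(n\|\theta\|_F)$ and $\eta\le\frac14$. Then $\|Z_a\|_F^2\le\eta p/n\le\frac14$. Given $Z'$, both $n\operatorname{tr}Z_aZ_a'$ and $\sqrt n\,Z_aZ_a'$ are Rademacher sums. Their second moments are at most, respectively,
$$2n^2\sum_{i,j}b_{ij}^4=2\eta^2\qquad\text{and}\qquad n\sum_j\Big(\sum_ib_{ij}^2\Big)^2\le\eta^2 .$$
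The norm of a Rademacher sum is sub-Gaussian, with constant proportional to its $L^2$ norm [19, Ch. 4]. So (19) is at most 2 for a small absolute $\eta$. The right side of (18) has mean $\eta\|\theta\|_F/(3n)$, and (17) gives $\varepsilon^2\gtrsim v_2$. ∎

**Remark 1 (Unknown means).** Centering replaces $n_a$ by $n_a-1$, and the squared distance between the means has a standard unbiased estimator. The Gaussian Fréchet inception distance can therefore be estimated without bias from $p+1$ samples of each distribution.

## IV. Applications

We first remove the invertibility assumption, then estimate the transport map.

### A. Singular covariance matrices

What limits unbiased estimation is the rank of $C_1C_2$. The ambient dimension may be arbitrarily large.

**Corollary 1.** *Let $p$ be arbitrary, and restrict (6) to partitions with at most $n$ parts. Then $\hat D_W$ is unbiased, with finite variance, for all $C_1,C_2\succeq0$ with $\operatorname{rank}(C_1C_2)\le n$. The rank need not be known.*

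*Proof.* Let $A'$ be the diagonal matrix of the $m=\operatorname{rank}(C_1C_2)$ nonzero $\sigma_j$. By a singular value decomposition, $X_1^{\sf T}X_2$ has the law of $\Gamma_1^{\sf T}A'\Gamma_2$, with independent standard Gaussian matrices $\Gamma_a\in\mathbb R^{m\times n_a}$. The nonzero eigenvalues of $W_1W_2$ are the squared nonzero singular values of this matrix. They thus have the same law as in the $m$-dimensional model with both covariances equal to $A'$. The series (6) depends only on these eigenvalues, so Theorem 3 applies in dimension $m$. The case $m=0$ is trivial. ∎

### B. The optimal transport map

The map $T$ is used for domain adaptation, where it is usually estimated by plug-in [20]. Its quadratic forms can be estimated without bias at the rate $n^{-1/2}$, for any fixed ratio $p/n<1$.

**Theorem 5.** *If $n\ge p+6$, there is a symmetric matrix estimator $\hat T$ such that, for all $C_1,C_2\succ0$ and all $u\in\mathbb R^p$,*
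$$\mathbb E\hat T=T,\qquad\operatorname{Var}(u^{\sf T}\hat Tu)\lesssim\frac n{(n-p)^2}\,(u^{\sf T}Tu)^2 .$$

*Proof.* Diagonalizing $C_1^{1/2}C_2C_1^{1/2}$ shows that $T=\frac2\pi\int_0^\infty(C_1+s^2C_2^{-1})^{-1}ds$. In local coordinates, $u^{\sf T}Tu$ therefore becomes
$$\tau(Z)=\frac2\pi\int_0^\infty u^{\sf T}(B_1+s^2B_2^{-1})^{-1}u\,ds .$$
For $u\ne0$, this function is holomorphic on $\mathbb D^2$ and has positive real part.

Apply Carathéodory's coefficient inequality to $\zeta\mapsto\tau(\zeta Z)$. It shows that the homogeneous parts satisfy $|\tau_k(Z)|\le2\tau(0)\|Z\|^k$. Cauchy's estimate on circles of radius $1/k$ then gives $\|\nabla\tau_k(U)\|_F\le2ek\,\tau(0)$. Using (13) for $k\le p/2$ and the uniform bound for $k>p/2$, we obtain $\mathbb E|\tau_k(U)|^2\lesssim\tau(0)^2k/p$ for all $k\ge1$.

By (12) and Gauss's formula for ${}_2F_1$ at 1,
$$\|\tau-\tau(0)\|^2_{n_1,n_2}\lesssim\frac{\tau(0)^2}p\sum_{k\ge1}k\rho_k=\frac{\tau(0)^2}p\cdot\frac{(p+1)(n-2)}{(n-p-3)(n-p-5)} .$$
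Theorem 1 now gives an unbiased estimator of each $u^{\sf T}Tu$, with the stated variance. By polarization and uniqueness, these estimators are the quadratic forms of one matrix $\hat T$. ∎

## V. Concluding Remarks

For Gaussian data, the condition $p<n_1,n_2$ of [1] has an exact counterpart. With fewer than $p$ samples, the mean of every statistic satisfies the differential equation (4), and the Wasserstein distance violates that equation at every point. Ill-conditioning causes no such difficulty: small eigenvalues of $C_1C_2$ only reduce the excess variance in Theorem 4.

The impossibility results concern exact unbiasedness and do not exclude consistent estimation when $p>n$. Gaussianity cannot simply be dropped, in view of [9].

Two questions remain open. At $n=p$ we have shown that the variance is finite, but not that Theorem 4 holds with absolute constants. Also, the series (6) has large cancellations for small $s$, and we have not studied its numerical evaluation. A fast and stable formula would be useful in practice.
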